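# Robust Linear Regression with Heavy-Tailed, Nondegenerate Designs via Gaussian Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $s$-sparse linear regression in $\mathbb R^p$ when a fraction $\varepsilon$ of the responses is adversarial. The noise is independent of the design and has an arbitrary law. Existing polynomial-time guarantees for general designs with $k$ moments have a contamination term of order $\varepsilon^{1-1/k}$. We show that sample size can take the place of moments. We assume only that the second-moment matrix of the design is bounded and that every projection of the design carries information proportional to its dimension. For every even $m\ge4$, given $(s^2\wedge p)^{m/2}$ observations up to logarithmic factors, a polynomial-time estimator attains the optimal sampling error and a contamination term of order $\varepsilon^{1-1/m}$. For fixed $\varepsilon$, a lower bound against low-degree polynomial tests matches this trade-off. In the non-sparse model, with a larger polynomial sample, the same exponent is attainable when the covariates are corrupted too. The proof shows that every such design can be coupled with a Gaussian vector that is correlated with it in all directions. A convex program then finds a substitute for this vector without learning the design distribution.

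## 1. Introduction

The error of a robust estimator has two parts: a sampling error, and a term that depends on the proportion of outliers. This paper concerns the second part, in regression with heavy-tailed covariates. Suppose that
$$y_i=X_i^\top\beta^*+\sqrt n\,\theta_i^*+\sigma\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$
The vector $\beta^*\in\mathbb R^p$ has at most $s$ non-zero coordinates. The $X_i$ are i.i.d. copies of a vector $X$ with unknown law, and the $\xi_i$ are i.i.d. and independent of the design. The vector $\theta^*$ has at most $o=\varepsilon n$ non-zero entries and is chosen by an adversary who sees everything.

For sub-Gaussian design and noise, Minsker, Ndaoud and Wang [17] showed that a robust square-root Slope estimator has error of order
$$\sigma\Big(\sqrt{s\log(ep/s)/n}+\varepsilon\log(1/\varepsilon)\Big).$$
They also treated heavy-tailed noise, but kept the design sub-Gaussian. There is a reason for this. Estimators of this type are driven by the score
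$$\frac1n\sum_{i=1}^nX_i\,\psi(y_i-X_i^\top\beta)$$
with bounded $\psi$. By attacking the observations with the largest $|X_i^\top v|$, the adversary can shift the score by $\varepsilon^{1-1/k}$ when the design has only $k$ moments. With two moments the shift is $\sqrt\varepsilon$, however large $n$ is.

We replace the leading factor $X_i$ by an *instrument* $w_i$, computed from the covariates alone. The instruments have light tails in every sparse direction, yet $n^{-1}\sum_iw_iX_i^\top$ is close to the identity. Our design assumption is that $\mathbf EXX^\top\preceq I_p$ and that the *information index* $\iota(X)$, defined in (2.1), is bounded below. This is an anti-concentration condition and places no restriction on the tails. With constants depending on the lower bound for $\iota(X)$, and for small $\varepsilon$, we prove the following.

**(a)** Fix an even $m\ge4$ and put $D=s^2\wedge p$. If $n\gtrsim D^{m/2}\log^{m+1}(np)$, a polynomial-time estimator satisfies
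$$\|\widehat\beta-\beta^*\|_2\lesssim\sigma\left(\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}n}+\sqrt m\,\varepsilon^{1-1/m}\right)$$
with probability at least $1-\delta-1/n$, for $\log(1/\delta)\lesssim n$, up to a geometrically decreasing optimization error. Its only inputs besides the data are $s$ and $m$.

**(b)** If $s=p$ and $n$ is a larger polynomial, the error $\sigma\sqrt m\,\varepsilon^{1-1/m}$ is attainable in polynomial time even when the adversary replaces entire pairs $(X_i,y_i)$.

**(c)** For fixed $\varepsilon$ and $\gamma>0$, if $n\le D^{m/2+1-\gamma}$, then low-degree polynomial tests cannot detect a signal of size $c_m\sigma\varepsilon^{1-1/m}$.

Thus, throughout the range $D^{m/2}\ll n\ll D^{m/2+1}$, the upper bound and the low-degree lower bound have the same exponent $1-1/m$. On this class of designs, the attainable exponent is set by the sample size.

### 1.1. Structure of the paper

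Section 2 defines the estimator, states the upper and lower bounds, and explains the steps of the argument. Section 3 compares the results with earlier work and lists their limitations. The proofs are in the appendices.

### 1.2. Notation

The letters $C,c$ denote absolute constants that may change from line to line. Subscripts, as in $C_\iota$ and $c_m$, show the only parameters on which a constant depends. Throughout,
$$D=s^2\wedge p,\qquad L=\log(16np).$$

For $a\in\mathbb R^n$, let $|a|_r=(n^{-1}\sum_i|a_i|^r)^{1/r}$, and let $\mathbf 1_Ia$ be $a$ with the entries outside $I$ set to zero. The set of unit vectors in $\mathbb R^p$ with at most $2s$ non-zero entries is $V$. For a matrix $A$, $\|A\|$ is the operator norm, $\|A\|_{\max}$ is the largest absolute entry, and
$$\|A\|_{(s)}=\inf\{\|A'\|+2s\|A''\|_{\max}:A=A'+A''\}.$$
Then $|v^\top Au|\le\|A\|_{(s)}$ for $u,v\in V$, and $\|A\|_{(p)}=\|A\|$.

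The function $\psi_h(t)=(-h)\vee(t\wedge h)$ acts on vectors entrywise. The map $\Pi_s$ keeps the $s$ entries of largest magnitude. Differential entropy is denoted by $\mathsf h$, and $\phi,\Phi$ are the standard normal density and distribution function.

## 2. Main results

Let $Z\sim N(0,I_p)$ be independent of $X$, and let $P_E$ be the orthogonal projection onto a subspace $E\ne\{0\}$. Define
$$\iota(X)=\inf_E\frac{\mathsf h(P_E(X+Z))-\mathsf h(P_EZ)}{\dim E}. \tag{2.1}$$
The numerator is the mutual information between $P_EX$ and its noisy version.

**Assumption 1.** $\Sigma:=\mathbf EXX^\top\preceq I_p$ and $\iota(X)\ge\iota>0$.

**Assumption 2.** $\Pr(|\xi_1|>1)\le c_\iota$, for a sufficiently small $c_\iota$.

Assumption 2 only fixes the meaning of $\sigma$: every noise law satisfies it after rescaling. The noise need not be centered, symmetric or integrable. For centered noise of unit variance, the rescaling costs a factor depending only on $\iota$.

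Assumption 1 implies $\iota<1$ and $\Sigma\succeq2\iota I_p$, so the Euclidean and prediction norms are equivalent. It is easy to verify in many models.

**Proposition 2.1.** *For random vectors with finite second moments:*

1. *$\iota(X)$ is invariant under rotations, is concave in the law of $X$, and does not decrease when an independent vector is added to $X$.*
2. *If $X$ has independent coordinates $X^{(j)}$, then $\iota(X)\ge\min_j\iota(X^{(j)})$.*
3. *If, for every $k$, all $k$-dimensional marginals of $X$ have densities bounded by $b^k$, then $\iota(X)\ge\frac12\log(1+(2\pi eb^2)^{-1})$.*

The index is therefore bounded below, uniformly in $p$, for each of the following:

- i.i.d. coordinates from a fixed nondegenerate law, after an unknown rotation;
- an arbitrary vector plus independent $N(0,\tau^2I_p)$ noise, with $\tau$ fixed;
- multivariate $t$ laws with a fixed number of degrees of freedom greater than two;
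- isotropic log-concave laws, by the slicing theorem [11];
- any mixture that gives constant weight to one of these.

Theorem 2.4 below adds all well-conditioned sub-Gaussian designs to this list.

The estimator has three steps. Fix an even integer $m\ge4$.

**Truncation.** If $s^2<p$ (the *sparse case*), put $B^2=n/(sL)$ and $x_{ij}=X_{ij}\mathbf 1\{|X_{ij}|\le B\}$. If $s^2\ge p$ (the *dense case*), put $B^2=n/L$ and $x_i=X_i\mathbf 1\{\|X_i\|_2\le B\}$. Let $x$ be the $n\times p$ matrix with rows $x_i$.

**Instruments.** For even $l$, let $\mathcal T_l$ be the set of symmetric order-$l$ tensors $T$ on $\mathbb R^p$ with two properties. The $p^{l/2}\times p^{l/2}$ flattening of $T$ is positive semidefinite with trace at most one, and the absolute values of the entries of $T$ sum to at most $(2s)^{l/2}$. For $w\in\mathbb R^{n\times p}$ with rows $w_i$, set
$$N_l(w)=\max_{T\in\mathcal T_l}\Big(\frac1n\sum_i\langle T,w_i^{\otimes l}\rangle\Big)^{1/l},\qquad N(w)=N_4(w)\vee\frac{N_m(w)}{\sqrt m}.$$
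Let $w$ solve
$$\text{minimize }N(w)\quad\text{subject to}\quad\sum_iw_i=0,\qquad\Big\|\frac1nw^\top x-I_p\Big\|_{(s)}\le\frac1{32}. \tag{2.2}$$
Put $K=1\vee N(w)$. If the program is infeasible, the estimator returns zero.

**Iteration.** Let $\Lambda=100K$ and $\widehat\beta_0=0$. Given $\widehat\beta_t$, compute $r=y-x\widehat\beta_t$. Let $q_t\ge0$ be the smallest number such that $|r_i|>q_t$ for at most $n\Lambda^{-4}$ indices. Set
$$\widehat\beta_{t+1}=\Pi_s\Big(\widehat\beta_t+\frac1nw^\top\psi_{h_t}(r)\Big),\qquad h_t=\Lambda^3q_t. \tag{2.3}$$

**Remark 2.1.** The function $N$ is a norm (Lemma A.3). Its value and a subgradient are found by semidefinite programming, so (2.2) can be solved by the ellipsoid method in time $(np)^{O(m)}$. An exact solution is not needed. It suffices to find, deterministically, a feasible point whose objective is at most twice the optimum of the program with $1/64$ in place of $1/32$.

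### 2.1. Upper error bounds

**Theorem 2.1.** *Consider model (1.1) under Assumptions 1 and 2. Let $m\ge4$ be even, and suppose that*
$$n\ge C_\iota L^{m+1}D^{m/2},\qquad\sqrt m\,\varepsilon^{1-1/m}\le c_\iota,\qquad\log(1/\delta)\le c_\iota n.$$
*Then, with probability at least $1-\delta-1/n$, for all $t\ge0$,*
$$\|\widehat\beta_t-\beta^*\|_2\le2^{-t}\|\beta^*\|_2+C_\iota\sigma\left(\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}n}+\sqrt m\,\varepsilon^{1-1/m}\right).$$

The estimator does not use $\sigma$, $\varepsilon$, $\delta$, $\iota$, or the laws of the design and noise. The sampling term is minimax optimal already for Gaussian data [2]. No estimator has a contamination term of smaller order than $\varepsilon$ [6, Section 5.1], so the exponent can be brought arbitrarily close to the optimal one in polynomial time. The choice $m\asymp\log(1/\varepsilon)$ gives $\varepsilon\sqrt{\log(1/\varepsilon)}$, with quasi-polynomial sample size and running time.

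A modified construction, described in Appendix B.6, tolerates corrupted covariates.

**Theorem 2.2.** *Let $s=p$ and let Assumptions 1 and 2 hold. Suppose that an adversary inspects $n$ observations from (1.1) with $\theta^*=0$ and replaces at most $\varepsilon n$ pairs $(X_i,y_i)$ arbitrarily. Let $m\ge4$ be even, and suppose that*
$$n\ge\big(C_\iota L^{m+1}p^{m/2}/\varepsilon\big)^3,\qquad\sqrt m\,\varepsilon^{1-1/m}\le c_\iota.$$
*There is a randomized algorithm, given $\varepsilon,\iota,m$ and $t$, that runs in time $(1+t)(np)^{O(m)}$ and with probability at least $0.99$ returns $\widehat\beta_t$ satisfying*
$$\|\widehat\beta_t-\beta^*\|_2\le2^{-t}\|\beta^*\|_2+C_\iota\sigma\sqrt m\,\varepsilon^{1-1/m}.$$

### 2.2. Lower error bounds

In this subsection the noise $\sigma\xi_i$ has the Laplace density $f(y)=e^{-|y|}/2$. Let $\mathbb P_0$ be the law of the sample when $X\sim N(0,I_p)$, $\beta^*=0$ and $\theta^*=0$.

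**Theorem 2.3.** *Fix an even $m\ge2$, $\gamma\in(0,1)$ and $0<\varepsilon\le c_m$. There is a mixture $\mathbb P_1$ of models (1.1), in each of which*
$$\Sigma=I_p,\qquad\iota(X)\ge1/6,\qquad\|\beta^*\|_2=c_m'\varepsilon^{1-1/m},$$
*and at most $\varepsilon n$ responses are corrupted with probability at least $1-e^{-\varepsilon n/6}$, such that the following holds. If $D\to\infty$ and $n\le D^{m/2+1-\gamma}$, then*
$$\sup_F\frac{|\mathbf E_1F-\mathbf E_0F|}{\sqrt{\operatorname{Var}_0F}}\longrightarrow0.$$
*The supremum is over non-constant $F\in L^2(\mathbb P_0)$ that are polynomials of degree at most $D^{\gamma/(2m+4)}$ in the covariates, with coefficients depending arbitrarily on the responses.*

An estimator with error below $c_m'\varepsilon^{1-1/m}/2$ would distinguish $\mathbb P_0$ from $\mathbb P_1$. Theorem 2.3 is the standard low-degree evidence that no efficient estimator does so [15]. It is not a lower bound against all polynomial-time algorithms. The case $m=2$ indicates that improving the exponent $1/2$ already requires about $D^2$ observations.

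### 2.3. Main ideas of the proofs

The main question is why (2.2) has a small value when the design is heavy-tailed. The answer is a characterization of the designs that admit a light-tailed instrument.

**Theorem 2.4.** *Let $\mathbf EXX^\top\preceq I_p$.*

1. *There is a coupling of $X$ with $G\sim N(0,I_p)$ such that*
$$\mathbf E\langle G,u\rangle\langle X,u\rangle\ge(e^{\iota(X)}-1)\|u\|_2^2\quad\text{for all }u\in\mathbb R^p.$$
2. *Conversely, suppose that a vector $U$, coupled with $X$, satisfies $\mathbf Ee^{\langle U,u\rangle}\le e^{\|u\|_2^2/2}$ and $\mathbf E\langle U,u\rangle\langle X,u\rangle\ge\tau\|u\|_2^2$ for all $u$, with $\tau>0$. Then $\iota(X)\ge\tau^2/4$.*

Under Assumption 1, the matrix $J=\mathbf EGX^\top$ thus satisfies $\|J^{-1}\|\le1/\iota$. The vector $W=J^{-1}G$ is centered Gaussian, and
$$\mathbf EWX^\top=I_p,\qquad\mathbf EWW^\top\preceq\iota^{-2}I_p. \tag{2.4}$$

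We never compute this coupling. It serves only to show that (2.2) has a good feasible point. The moments of a Gaussian sample can be certified by the relaxation $\mathcal T_l$, whatever the tails of the sample to which it is coupled.

The iteration needs three properties. Write $e_i=\sigma\xi_i$. For all $u,v\in V$, $I\subseteq\{1,\dots,n\}$ and $h\ge0$, we require
$$|\mathbf 1_I\,xu|_{4/3}\le4(|I|/n)^{1/4}+\zeta, \tag{2.5}$$
$$\Big|\frac1n\langle wv,xu\rangle-\langle v,u\rangle\Big|\le\frac1{16},\qquad|wv|_4\le K,\qquad|wv|_m\le\sqrt mK, \tag{2.6}$$
$$\Big|\frac1n\langle wv,\psi_h(e)\rangle\Big|\le K\eta h,\qquad\#\{i:|e_i|>\sigma\}\le\frac n{3\Lambda^4}. \tag{2.7}$$

The first two follow from the next theorem. The third holds because the instruments sum to zero and are independent of the noise.

**Theorem 2.5.** *Let Assumption 1 hold and let $n\ge C_\iota L^{m+1}D^{m/2}$. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-1/n$:*

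1. *(2.5) holds with $\zeta=8(D^2L/n)^{1/4}$, and in the dense case $|xu|_2\le4\|u\|_2$ for all $u$;*
2. *$x_i^\top\beta^*\ne X_i^\top\beta^*$ for at most $16DL$ indices;*
3. *some $w^\circ$ satisfies $\sum_iw_i^\circ=0$, $N(w^\circ)\le C_0/\iota$ and $\|n^{-1}w^{\circ\top}x-I_p\|_{(s)}\le1/200$.*

The rest of the argument is deterministic.

**Theorem 2.6.** *Suppose that $y_i=x_i^\top\beta^*+e_i$ outside a set $O$ of at most $\varepsilon'n$ indices. Let (2.5)–(2.7) hold with $K\ge1$ and $\Lambda=100K$, and put $\rho=\eta+\sqrt m\,(\varepsilon')^{1-1/m}$. If $\zeta\le\Lambda^{-1}$ and $\rho\le\Lambda^{-6}/2$, then the iterates (2.3) satisfy*
$$\|\widehat\beta_t-\beta^*\|_2\le2^{-t}\|\beta^*\|_2+\Lambda^4\rho\,\sigma.$$

## 3. Discussion and comparison to existing results

For corrupted responses, a contamination term linear in $\varepsilon$ up to logarithms was established for Gaussian and sub-Gaussian designs in [5, 23, 17]. See [21] for later work on tuning. Theorem 2.1 comes arbitrarily close to this exponent with two design moments, at the price of a larger sample.

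The lower bound $\varepsilon^{1-1/\tau}$ of [17], for noise with $\tau$ moments, is consistent with our result. Its construction uses a noise law that depends on the entries of a $\pm1$ column of the design. It therefore concerns an intercept, which Assumption 1 excludes, or noise that depends on the design.

For heavy-tailed designs, polynomial-time estimators that also tolerate corrupted covariates were developed in [12, 1, 19]. With independent noise, [1] and [19] obtain $\varepsilon^{1-1/k}$ from $k\ge4$ moments, under certifiable hypercontractivity and known covariance, respectively. In the sparse setting, Liu and Novikov [16] improve on $\sqrt\varepsilon$ with about $s^4$ observations, under conditions on the fourth and eighth moments. In these results the exponent is limited by the assumed moments. In Theorems 2.1 and 2.2 it is not. The design classes are not nested, since those papers do not assume a bound on $\iota(X)$.

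Diakonikolas, Gao, Kane, Pensia and Xie [6] consider clean covariates with outliers at random positions. They show that heavy design tails can help statistically, and they prove computational barriers for Gaussian design. Their high-dimensional estimator, like the regression depth estimator studied in [8], searches over all directions. In mean estimation, [18] avoids moment assumptions by exploiting product or elliptical symmetry.

Several ingredients come from earlier work.

- Modifying the covariate factor in the score is classical in bounded-influence regression [14]. When the design density is known, its score function can serve as an instrument through Stein's identity [25].
- Computing a correction from the design by convex programming resembles the debiasing method of [10].
- The moment certificates are those of [9, 13]. Here they define the objective of a search over new vectors.
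- The entropy calculation for triangular maps follows [22, 20].
- The iteration is a form of hard thresholding [4].
- Subsampling to weaken an adaptive adversary is related to [3].
- The lower bound follows the hidden-direction method of [7].

To our knowledge, Theorem 2.4 and the resulting convex search for instruments are new.

The results have limitations. They need independent noise and a well-conditioned design. The estimator takes $s$ as an input, and its polynomial running time is large. The main open question is whether $\iota(X)\ge\iota$ can be replaced by anti-concentration of one-dimensional marginals. By Theorem 2.4, such an extension cannot rest on sub-Gaussian instruments of the kind used here.

## Appendix A. Technical results

**Lemma A.1** (matrix Chernoff bound [24]). *Let $M_i$ be independent positive semidefinite $d\times d$ matrices with $\|M_i\|\le b$ and $\sum_i\mathbf EM_i\preceq\mu I_d$. Then $\|\sum_iM_i\|\le8\mu\vee bz$ with probability at least $1-de^{-z}$.*

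This is the tail bound $d(e\mu/t)^{t/b}$ evaluated at $t=8\mu\vee bz$. We also use it with $d=1$.

**Lemma A.2.** *Let $e_1,\dots,e_n$ be i.i.d., let $a\in\mathbb R^n$ be fixed, and put $\bar\psi_h=\psi_h-\mathbf E\psi_h(e_1)$. With probability at least $1-e^{-2z^2}$,*
$$|\langle a,\bar\psi_h(e)\rangle|\le2h(4+z)\|a\|_2\quad\text{for all }h\ge0.$$

*Proof.* Let $S=\sup_t|\sum_ia_i(\mathbf 1\{e_i>t\}-\Pr(e_1>t))|$. After symmetrization and conditioning on $e$, the supremum is a maximum of partial sums with independent signs. Doob's inequality therefore gives $\mathbf ES\le4\|a\|_2$. Changing $e_i$ changes $S$ by at most $|a_i|$, so McDiarmid's inequality gives $S\le(4+z)\|a\|_2$ with the stated probability. Finally, $\psi_h(e_i)=\int_{-h}^h\mathbf 1\{e_i>t\}\,dt-h$. ∎

**Lemma A.3.** *Let $l$ be even and $T\in\mathcal T_l$.*

1. *The function $z\mapsto\langle T,z^{\otimes l}\rangle$ is non-negative and convex. Moreover, $N_l$ is a norm, and $|wv|_l\le N_l(w)$ for $v\in V$.*
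2. *Let $w'$ be obtained from $w$ by setting some rows to zero and subtracting from the remaining rows their mean. Then $N_l(w')\le2N_l(w)$.*
3. *If $W\sim N(0,\Gamma)$, then $\mathbf E\langle T,W^{\otimes l}\rangle\le(l\|\Gamma\|)^{l/2}$.*

*Proof.* Let $M\succeq0$ be the flattening of $T$. The function in part 1 is the quadratic form of $M$ at $z^{\otimes l/2}$. By symmetry of $T$, its second derivative in direction $g$ is $l(l-1)$ times the quadratic form of $M$ at $z^{\otimes(l/2-1)}\otimes g$. Both are non-negative.

The $l$-th root of an even, non-negative, convex, $l$-homogeneous function is a seminorm, so $N_l$ is a seminorm. We have $v^{\otimes l}\in\mathcal T_l$ for $v\in V$. This gives $|wv|_l\le N_l(w)$ and shows that $N_l$ is a norm.

For part 2, setting rows to zero does not increase $N_l$, by non-negativity. Replacing the remaining rows by their mean does not increase it either, by convexity. The triangle inequality completes the argument.

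For part 3, Wick's formula and the symmetry of $T$ give $\mathbf E\langle T,W^{\otimes l}\rangle=(l-1)!!\operatorname{tr}(M\Gamma^{\otimes l/2})$, and $\operatorname{tr}M\le1$. ∎

*Proof of Proposition 2.1.* Entropy is rotation invariant, is concave in the law, and does not decrease under convolution. This proves part 1.

For part 2, we use the following inequality [26]. If $Y$ has independent coordinates and $A$ has full row rank, then $\mathsf h(AY)\ge\mathsf h(A\widetilde Y)$, where $\widetilde Y$ has independent Gaussian coordinates with the same entropies as those of $Y$. For $Y=X+Z$, these Gaussian coordinates have variances $\exp(2\iota(X^{(j)}))$, and the claim follows.

In part 3, $\mathsf h(P_EX)\ge-\dim E\cdot\log b$, and the entropy power inequality applies. ∎

## Appendix B. Proofs of the main results

### B.1. Proof of Theorem 2.3

We use one fact from linear algebra twice. For any $\mu_0,\dots,\mu_{m+1}$, there is a unique polynomial $g$ of degree at most $m+1$ with $\int_{-1}^1g(t)t^j\,dt=\mu_j$ for all $j\le m+1$. It satisfies $\sup_{[-1,1]}|g|\le C_m\max_j|\mu_j|$.

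**The design.** Let $R=c\,\varepsilon^{-1/m}$, where $c\le1$ depends only on $m$. For small $\varepsilon$ we have $R\ge2$. Let $U_R$ be the uniform density on $[-R,R]$. Let $g$ be the polynomial above whose moments are those of $U_R$, extended by zero outside $[-1,1]$. It is even, and $\varepsilon|g|\le C_m\varepsilon R^m\le\phi(1)/2$ if $c$ is small. Hence
$$A=\phi+\varepsilon U_R-\varepsilon g\ \ge\ \phi/2+\varepsilon U_R$$
is an even probability density whose first $m+1$ moments are Gaussian.

For a unit vector $v$, let $z=\langle X,v\rangle$ have density $A$, and let the component of $X$ orthogonal to $v$ be an independent standard Gaussian. Then $\Sigma=I_p$. The law of $X$ is a mixture with weight $1/2$ on $N(0,I_p)$, so $\iota(X)\ge\frac14\log2>1/6$.

**The corruption.** Take $\beta^*=bv$, with $b>0$ chosen below. Put $\bar z=z\mathbf 1\{|z|\le1/(2b)\}$ and $\mu_j=\int A(z)\bar zz^j\,dz$. These numbers vanish for even $j$. They are bounded by $C_m$ for $j\le m-1$, and by $C_mR^2$ for $j=m+1$. Thus $|\mu_j|R^{-j}\le C_m/R$ for every $j\le m+1$.

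Consequently there is a polynomial $\kappa$ with
$$\int U_R(z)\kappa(z/R)z^j\,dz=\mu_j\quad(j\le m+1),\qquad\sup_{[-1,1]}|\kappa|\le C_m'/R,$$
where $C_m'\ge1$ does not depend on $b$. Set $b=\varepsilon R/(4C_m')$, and define
$$r(z)=\bar z-\frac{U_R(z)}{A(z)}\kappa(z/R),\qquad Q(z,y)=A(z)f(y)\big(1+b\,r(z)\operatorname{sign}y\big).$$
Since $U_R/A\le1/\varepsilon$, we have $b|r|\le3/4$. Also $\int A(z)r(z)z^j\,dz=0$ for $j\le m+1$. So $Q$ is a density with marginals $A$ and $f$, and under $Q$ the first $m+1$ moments of $z$ given $y$ are Gaussian.

The clean density of $(z,y)$ is $A(z)f(y-bz)$. The derivative $f'=-f\operatorname{sign}$ has total variation $2$, so $\|f(\cdot-a)-f+af'\|_{L^1}\le a^2$ for every $a$. The $L^1$ distance between the clean density and $Q$ is therefore at most
$$b^2+b\int A(z)|r(z)-z|\,dz\le3b^2+bC_m'/R\le\varepsilon,$$
where we used $\varepsilon R^2\le1$.

The two laws have the same $z$-marginal. A maximal coupling, conditionally on $z$, turns one into the other by changing each response with probability at most $\varepsilon/2$. Chernoff's inequality gives the stated bound on the number of outliers.

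**The prior.** Choose $s$ disjoint blocks of $k=\lfloor p/s\rfloor$ coordinates. In each block, independently, let $v$ have one entry $\pm s^{-1/2}$ with uniform position and sign. This defines $\mathbb P_1$.

For independent $v,v'$ and $t=1\wedge\sqrt{k/s}$,
$$\mathbf Ee^{ts\langle v,v'\rangle}=\Big(1+\frac{\cosh t-1}k\Big)^s\le e.$$
Since $ts\ge\sqrt{D/2}$ and $\langle v,v'\rangle$ is symmetric, it follows that
$$\mathbf E|\langle v,v'\rangle|^j\le2e\,j!\,(2/D)^{j/2}.$$

**The low-degree calculation.** Expand $Q/(\phi f)=\sum_jc_j(y)H_j(z)$ in orthonormal Hermite polynomials, and put $\lambda_j=\int c_j^2f$. Then $\lambda_0=1$ and $\lambda_1=\dots=\lambda_{m+1}=0$. The sum $\chi=\sum_j\lambda_j$ is finite and depends only on $m$ and $\varepsilon$, because $A/\phi$ is bounded.

Let $\Delta=D^{\gamma/(2m+4)}$, and let $d_j$ be the coefficient of $t^j$ in $(\sum_i\lambda_it^i)^n$. The square of the supremum in the theorem is the squared norm of the projection of $d\mathbb P_1/d\mathbb P_0-1$ onto the admissible statistics. Under $\mathbb P_0$,
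$$\mathbf EH_i(\langle X,v\rangle)H_j(\langle X,v'\rangle)=\mathbf 1\{i=j\}\langle v,v'\rangle^j,$$
so this squared norm equals $\sum_{1\le j\le\Delta}d_j\mathbf E\langle v,v'\rangle^j$.

Evaluating the generating function at $t=(n\chi)^{-1/(m+2)}\le1$ gives $d_j\le e(n\chi)^{j/(m+2)}$. The sum is therefore at most
$$2e^2\sum_{1\le j\le\Delta}\Big(\sqrt2\,\Delta\,(n\chi)^{1/(m+2)}D^{-1/2}\Big)^j.$$
The expression in parentheses is $O(D^{-\gamma/(2m+4)})$, so the sum tends to zero. ∎

### B.2. Proof of Theorem 2.4

**Part 1.** Put $\tau=e^{\iota(X)}-1$. The set of matrices $\mathbf EGX^\top$, over all couplings, is convex. It is also compact, since the set of couplings is weakly compact and the fixed marginals have finite second moments.

We need a coupling with $\mathbf E\langle AX,G\rangle\ge\tau$ for all $A\succeq0$ of trace one. By the minimax theorem, it suffices to find a coupling for each such $A$ separately.

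Fix $A$ and work in its orthonormal eigenbasis, with eigenvalues $a_1\ge\dots\ge a_p\ge a_{p+1}=0$. In this proof, subscripts denote coordinates in that basis. The vector $Y=X+Z$ has a smooth, positive, bounded density and finite second moments, so all entropies below are finite.

Let $f_j$ and $F_j$ be the conditional density and distribution function of $Y_j$ given $Y_{<j}$, and define
$$G_j=\Phi^{-1}\big(F_j(Y_j\mid Y_{<j})\big).$$
Each $G_j$ is standard normal and independent of $Y_{<j}$, so $G\sim N(0,I_p)$.

Given $Y_{<j}$, we can write $Y_j=T_j(G_j)$ with $T_j$ increasing and
$$T_j'(G_j)=\frac{\phi(G_j)}{f_j(Y_j\mid Y_{<j})}.$$
Gaussian integration by parts gives $\mathbf EG_jY_j=\mathbf ET_j'(G_j)$. By Jensen's inequality and the chain rule for entropy, for every $k$,
$$\frac1k\sum_{j\le k}\mathbf EG_jY_j\ge\exp\Big(\frac1k\sum_{j\le k}\mathbf E\log T_j'(G_j)\Big)=\exp\Big(\frac{\mathsf h(Y_{\le k})-\mathsf h(G_{\le k})}k\Big)\ge e^{\iota(X)}.$$

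Since $\mathbf EG_jZ_j\le1$, we obtain $\sum_{j\le k}\mathbf EG_jX_j\ge k\tau$ for every $k$. Summation by parts now yields
$$\mathbf E\langle AX,G\rangle=\sum_k(a_k-a_{k+1})\sum_{j\le k}\mathbf EG_jX_j\ge\tau\sum_kk(a_k-a_{k+1})=\tau.$$

**Part 2.** Let $k=\dim E$ and $Y=P_E(X+Z)$, with $Z$ independent of $(X,U)$. Then $\mathbf E\langle U,Y\rangle\ge\tau k$ and $\mathbf E\|Y\|_2^2\le2k$. We use data processing, and then the Donsker–Varadhan inequality conditionally on $Y$:
$$I(P_EX;Y)\ge I(U;Y)\ge t\,\mathbf E\langle U,Y\rangle-\frac{t^2}2\mathbf E\|Y\|_2^2\ge(t\tau-t^2)k.$$
Take $t=\tau/2$. ∎

### B.3. Proof of Theorem 2.5

We use fewer than ten events. After the indicated union bounds, each fails with probability at most $2e^{-2L}$, so the total is below $1/n$.

**Parts 1 and 2, dense case.** Markov's inequality gives $\Pr(\|X\|_2>B)\le pL/n$. By Lemma A.1, $x^\top x\preceq16nI_p$ and at most $8pL$ rows are truncated. Hölder's inequality gives (2.5), even with $\zeta=0$.

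**Parts 1 and 2, sparse case.** For a set $S$ of $2s\wedge p$ coordinates, call row $i$ *bad* if $\|X_{i,S}\|_2>B$. This has probability at most $2s^2L/n$. In the other rows, no coordinate in $S$ is truncated.

Apply Lemma A.1 with $z=16sL$ and take a union bound over $S$. For every $S$, there are at most $16s^2L$ bad rows, and
$$\sum_{i\text{ not bad}}X_{i,S}X_{i,S}^\top\preceq16nI.$$
The same lemma gives $\sum_ix_{ij}^2\le8n$ for every $j$.

Let $u\in V$ be supported in $S$. The rows that are not bad contribute at most $4(|I|/n)^{1/4}$ to the left side of (2.5). The column bound gives $|xu|_2\le4\sqrt s$, so the bad rows contribute at most
$$4\sqrt s\,(16s^2L/n)^{1/4}=8(D^2L/n)^{1/4}.$$
Choosing $S$ to contain the support of $\beta^*$ proves part 2.

**Part 3.** Extend the probability space so that the pairs $(X_i,W_i)$ are i.i.d. and satisfy (2.4). Put
$$R=4\sqrt L/\iota,\qquad W_i'=W_i\mathbf 1\{\|W_i\|_\infty\le R\},\qquad w_i^\circ=W_i'-\frac1n\sum_jW_j'.$$
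Then $\Pr(W_i'\ne W_i)\le2pe^{-8L}$, and $\mathbf EW_i'=0$ by symmetry.

*Moments.* Let $l\in\{4,m\}$. By Lemma A.3, $\mathbf E\langle T,W_i'^{\otimes l}\rangle\le(\sqrt l/\iota)^l$ for every $T\in\mathcal T_l$.

In the sparse case, Hoeffding's inequality shows that every entry of $n^{-1}\sum_iW_i'^{\otimes l}$ is within $R^l\sqrt{2(l+3)L/n}$ of its mean. Pairing with any $T\in\mathcal T_l$ gives a deviation of at most
$$(2s)^{l/2}R^l\sqrt{2(l+3)L/n}\le(C/\iota)^l,$$
because $n\ge s^lL^{l+1}$.

In the dense case, put $U_i=W_i'^{\otimes l/2}$ and
$$\lambda=(pR^2)^{l/2}\,lL/n\le(C/\iota)^l,\qquad\Gamma=\mathbf EU_1U_1^\top+\lambda I.$$
Apply Lemma A.1 to the matrices $\Gamma^{-1/2}U_iU_i^\top\Gamma^{-1/2}$, with $\mu=n$, $b=n/(lL)$ and $z=lL$. It gives $n^{-1}\sum_iU_iU_i^\top\preceq8\Gamma$. Pairing with the flattening of $T$, we get
$$\frac1n\sum_i\langle T,W_i'^{\otimes l}\rangle\le8\big((\sqrt l/\iota)^l+\lambda\big).$$

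In both cases $N_l(W')\le C\sqrt l/\iota$. Lemma A.3 then gives $N(w^\circ)\le C_0/\iota$.

*Cross-moments.* Write
$$\mathbf EW_1'x_1^\top-I_p=\mathbf E(W_1'-W_1)X_1^\top+\mathbf EW_1'(x_1-X_1)^\top.$$
By Hölder's inequality with exponents $4,2,4$, the entries of the first term are at most $1/(\iota n)$ in absolute value. In the sparse case, the entries of the second term are at most $R/B$. In the dense case, the same Hölder inequality bounds its operator norm by $2\iota^{-1}(pL/n)^{1/4}$.

Each product $W_{ij}'x_{ik}$ is bounded by $RB$ and has second moment at most $R^2$. Since $B\le\sqrt{n/L}$, Bernstein's inequality gives
$$\|n^{-1}W'^\top x-\mathbf EW_1'x_1^\top\|_{\max}\le CR\sqrt{L/n}.$$
Centering adds a term of the same order. Indeed, $\|n^{-1}\sum_iW_i'\|_\infty\le CR\sqrt{L/n}$ by Hoeffding's inequality, and the column means of $x$ are at most $4$ in absolute value.

Collecting these estimates,
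$$\|n^{-1}w^{\circ\top}x-I_p\|_{(s)}\le\frac C\iota\left(\frac{DL}{\sqrt n}+\Big(\frac{DL}n\Big)^{1/4}\right).$$
This is at most $1/200$, since $n\ge C_\iota L^5D^2$. ∎

### B.4. Proof of Theorem 2.6

Fix $t$ and put
$$u=\beta^*-\widehat\beta_t,\qquad a=xu,\qquad\alpha=\Lambda^{-4},\qquad\ell=10\Lambda^2\|u\|_2.$$
The vector $u$ is $2s$-sparse, and $r_i=a_i+e_i$ outside $O$. Also $\varepsilon'\le\rho\le\alpha/3$.

**Step 1: an upper bound on $q_t$.** Let $\pi$ be the fraction of indices with $|a_i|>\ell$. By (2.5),
$$\ell\pi^{3/4}\le(4\pi^{1/4}+\alpha^{1/4})\|u\|_2.$$
If $\pi>\alpha/3$, then $u\ne0$ and $\ell\le\sqrt3(4+3^{1/4})\Lambda^2\|u\|_2<\ell$, which is impossible. Hence $\pi\le\alpha/3$. Together with (2.7), this shows that $|r_i|>\ell+\sigma$ for at most $\alpha n$ indices. Thus
$$q_t\le\ell+\sigma. \tag{B.1}$$

**Step 2: linearization.** Let
$$I=O\cup\{i:|a_i|>\ell\}\cup\{i:|r_i|>q_t\},$$
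so that $|I|\le2\alpha n$. Take any $h\ge q_t+\ell$. Outside $I$, neither $a_i+e_i$ nor $e_i$ is clipped at level $h$. Since $\psi_h$ is non-decreasing and $1$-Lipschitz, for every $i$,
$$|\psi_h(a_i+e_i)-\psi_h(e_i)-a_i|\le|a_i|\mathbf 1\{i\in I\}.$$
Moreover, $\psi_h(r)$ and $\psi_h(a+e)$ differ only on $O$, by at most $2h$. Hölder's inequality and (2.5)–(2.7) give, for every $v\in V$,
$$\begin{aligned}\Big|\frac1n\langle wv,\psi_h(r)\rangle-\langle v,u\rangle\Big|&\le\frac{\|u\|_2}{16}+K|\mathbf 1_Ia|_{4/3}+K\eta h+2hK\sqrt m\,(\varepsilon')^{1-1/m}\\&\le\frac{\|u\|_2}8+2K\rho h.\end{aligned} \tag{B.2}$$
The last line uses $K|\mathbf 1_Ia|_{4/3}\le6K\|u\|_2/\Lambda\le\|u\|_2/16$.

**Step 3: a lower bound on $q_t$.** Suppose that $u\ne0$, and apply (B.2) with $v=u/\|u\|_2$ and $h=q_t+\ell$. We have $|\psi_h(r)|_{4/3}\le q_t+h\alpha^{3/4}$, so
$$\tfrac78\|u\|_2\le Kq_t+K(\Lambda^{-3}+2\rho)(q_t+\ell)\le3Kq_t+\tfrac15\|u\|_2.$$
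Hence $\|u\|_2\le5Kq_t$, which also holds when $u=0$. It follows that
$$q_t+\ell\le(1+50K\Lambda^2)q_t\le\Lambda^3q_t=h_t.$$

**Step 4: contraction.** By Step 3, (B.2) applies with $h=h_t$. Put $b=\widehat\beta_t+n^{-1}w^\top\psi_{h_t}(r)$. Using (B.1) and $\rho\le\Lambda^{-6}/2$,
$$\sup_{v\in V}\langle v,b-\beta^*\rangle\le\frac{\|u\|_2}8+2K\rho\Lambda^3(\ell+\sigma)\le\frac{\|u\|_2}4+\frac{\Lambda^4\rho\sigma}{50}.$$

Let $S$ be the union of the supports of $\Pi_sb$ and $\beta^*$. Then $|S|\le2s$, and $\Pi_sb$ is a best $s$-sparse approximation of $b_S$. Therefore
$$\|\widehat\beta_{t+1}-\beta^*\|_2\le2\|b_S-\beta^*\|_2\le\frac12\|\widehat\beta_t-\beta^*\|_2+\frac{\Lambda^4\rho\sigma}{25}.$$
Induction on $t$ completes the proof. ∎

### B.5. Proof of Theorem 2.1

Condition on covariates for which the conclusions of Theorem 2.5 hold. The program is then feasible, $K\le2C_0/\iota$, and (2.5) and (2.6) hold. The matrix $w$ is now fixed, while the $e_i$ are still i.i.d.

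Since $\sum_iw_i=0$, we have $w^\top\psi_h(e)=w^\top\bar\psi_h(e)$. Take a $1/2$-net of the unit sphere of each coordinate subspace of dimension $k=2s\wedge p$. The union of these nets has at most $\binom pk5^k$ points, and the supremum of a linear form over $V$ is at most twice its maximum over the union.

Apply Lemma A.2 at each point $v$ of the union, using $\|wv\|_2\le\sqrt nK$. With probability at least $1-\delta/2$, the first part of (2.7) holds with
$$\eta=C\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}n}.$$
The second part holds with probability at least $1-\delta/2$, by Assumption 2 and Hoeffding's inequality.

We count the rows affected by truncation as outliers, so that $\varepsilon'=\varepsilon+16DL/n$. The sample size condition implies $m\le L$ and $n\ge L^5D^2$. Hence
$$\sqrt m\,(16DL/n)^{1-1/m}\le8\sqrt L\,(DL/n)^{3/4}\le8D^{1/4}/\sqrt n\le8\sqrt{s/n}.$$
For small $c_\iota$ and large $C_\iota$, the conditions on $\zeta$ and $\rho$ in Theorem 2.6 are met. That theorem gives the result. ∎

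### B.6. Proof of Theorem 2.2

There is one new difficulty. The adversary can encode the noise in the corrupted covariates, so a solution of (2.2) need no longer be independent of the noise. We avoid this by averaging solutions over small batches of rounded covariates. The resulting instruments come from a class that is small enough for a union bound.

Put
$$n_0=\lfloor n^{1/3}\rfloor,\qquad B_0^2=\frac{n_0}{\log(16n_0p)},\qquad K_1=C_0/\iota,\qquad K_0=4K_1.$$
Here $X_i$ denotes a clean covariate, and $X_i^\flat=X_i\mathbf 1\{\|X_i\|_2\le B_0\}$. The failure probabilities below sum to less than $0.01$ when $C_\iota$ is large.

**Step 1: filtering.** By Lemma A.1, $\sum_iX_i^\flat X_i^{\flat\top}\preceq8nI_p$, and $X_i^\flat\ne X_i$ for at most $8\varepsilon n$ indices.

The algorithm truncates the observed covariates in the same way, obtaining $\widetilde x_i$. It maximizes $\sum_i\kappa_i$ over $\kappa\in[0,1]^n$ subject to $\sum_i\kappa_i\widetilde x_i\widetilde x_i^\top\preceq8nI_p$, and sets $x_i=\widetilde x_i\mathbf 1\{\kappa_i\ge1/2\}$.

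The indicator of the uncorrupted rows is feasible, so at most $2\varepsilon n$ rows are set to zero. Consequently:

- $x^\top x\preceq16nI_p$, so (2.5) holds with $\zeta=0$;
- the set $I^*=\{i:x_i\ne X_i^\flat\}$ has at most $3\varepsilon n$ elements;
- $y_i=x_i^\top\beta^*+e_i$ outside a set of at most $11\varepsilon n$ indices.

**Step 2: the instruments.** Let $[z]$ denote $z$ with each coordinate rounded toward zero to a multiple of $1/n$. For a batch $z\in\mathbb R^{n_0\times p}$, solve (2.2) with design $z$ and sample size $n_0$. Let $\omega(z)$ be the output if it exists and satisfies $N\le K_0$, and let $\omega(z)=0$ otherwise.

A *context* $c$ consists of a position $j\le n_0$ and of rounded vectors of norm at most $B_0$ in the other $n_0-1$ positions. There are at most $\exp(3n_0pL)$ possible contexts. Let $f_c(u)$ be the $j$-th row of $\omega$, evaluated at the batch obtained by inserting $[u]$ at position $j$.

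Let $\mathbf E_c$ denote expectation over a context whose position is uniform and whose vectors are drawn independently and uniformly from $[x_1],\dots,[x_n]$. The algorithm draws $n$ such contexts $c_1,\dots,c_n$ and runs (2.3) with
$$w_i=\frac1n\sum_kf_{c_k}(x_i),\qquad K=2K_0.$$

Put $\bar w_i=\mathbf E_cf_c(x_i)$. The coordinates of $f_c$ are bounded by $n_0^{1/4}K_0$, so Hoeffding's inequality gives
$$\max_i\|w_i-\bar w_i\|_2\le CK_0n_0^{1/4}\sqrt{pL/n}\le\varepsilon. \tag{B.3}$$

Inserting a uniformly chosen row into a random context produces a batch $z$ of independently resampled rows, together with an independent uniform position. Therefore $\sum_i\bar w_i=0$ and, for unit vectors $v$,
$$\frac1n\sum_i\mathbf E_c\langle f_c(x_i),v\rangle^4\le K_0^4,\qquad\frac1n\sum_i\mathbf E_c\langle f_c(x_i),v\rangle^m\le(\sqrt mK_0)^m. \tag{B.4}$$
For the same reason, $n^{-1}\bar w^\top[x]=\mathbf E_z[n_0^{-1}\omega(z)^\top z]$. Writing $\pi_0=\Pr_z(\omega(z)=0)$, we obtain
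$$\|n^{-1}\bar w^\top x-I_p\|\le\frac1{32}+\pi_0+K_0\sqrt p/n. \tag{B.5}$$

**Step 3: most batches succeed.** Consider the tuples of $n_0$ indices that contain a repetition, or whose clean covariates violate the conclusion of Theorem 2.5 at sample size $n_0$. Their expected proportion is at most $n_0^2/n+1/n_0\le2/n_0$. With probability at least $1-400/n_0$, their proportion is at most $1/200$. By Markov's inequality, at most a proportion $3\sqrt\varepsilon$ of all tuples have more than $\sqrt\varepsilon n_0$ entries in $I^*$.

Take a tuple of neither kind. Let $z^\flat$ be its clean truncated batch, and let $w^\circ$ be the instruments that Theorem 2.5 provides for $z^\flat$. Set to zero the rows of $w^\circ$ whose indices lie in $I^*$, and center the remaining rows. Call the result $w'$. Lemma A.3 gives $N(w')\le2K_1$.

Since the rows of $w^\circ$ sum to zero, Hölder's inequality shows that the subtracted mean has norm at most $2K_1\varepsilon^{3/8}$. It also gives $|(w'-w^\circ)v|_2\le3K_1\varepsilon^{1/8}$ for unit vectors $v$, with norms now averaged over the batch. The observed batch $z$ agrees with $[z^\flat]$ on the non-zero rows of $w'$. Hence
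$$\|n_0^{-1}w'^\top z-I_p\|\le\frac1{200}+12K_1\varepsilon^{1/8}+2K_1\sqrt p/n\le\frac1{64}.$$

The solver therefore returns a point with $N\le K_0$, and so $\pi_0\le1/200+3\sqrt\varepsilon\le1/100$. Now (B.3)–(B.5) and Jensen's inequality imply (2.6).

**Step 4: the noise.** Put $\Theta=\sqrt mK_0\varepsilon^{-1/m}$ and $g_{c,v}(u)=\psi_\Theta(\langle f_c(u),v\rangle)$. Condition on the clean covariates and apply Lemma A.2. Take a union bound over *all possible* contexts and over a $1/2$-net of the unit sphere. For all these $c$ and $v$, and all $h\ge0$,
$$\Big|\frac1n\sum_ig_{c,v}(X_i^\flat)\bar\psi_h(e_i)\Big|\le Ch\Theta\sqrt{n_0pL/n}\le Ch\Theta\varepsilon.$$

Replacing $X_i^\flat$ by $x_i$ changes the left side by at most $12h\Theta\varepsilon$. The bound holds for every context, so we may average it with $\mathbf E_c$, even though this distribution depends on the noise.

By (B.4), removing the clipping at level $\Theta$ then costs at most
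$$2h(\sqrt mK_0)^m\Theta^{1-m}=2h\Theta\varepsilon.$$
Using $\sum_i\bar w_i=0$ and (B.3), and passing from the net to the sphere, we conclude that
$$\|n^{-1}w^\top\psi_h(e)\|_2\le Ch\Theta\varepsilon\quad\text{for all }h\ge0.$$

This is the first part of (2.7), with $\eta=C\sqrt m\,\varepsilon^{1-1/m}$. The second part follows from Assumption 2, as before. Theorem 2.6, applied with $\varepsilon'=11\varepsilon$, completes the proof. ∎
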